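\documentclass[11pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathop{{}\mathbb E}}
\newcommand{\F}{\mathbb F}
\newcommand{\K}{\mathbb K}
\newcommand{\Z}{\mathbb Z}
\newcommand{\D}{\mathcal D}
\newcommand{\G}{\mathcal G}
\newcommand{\ii}{\mathrm i}
\newcommand{\e}{\epsilon}
\DeclareMathOperator{\ar}{ar}
\DeclareMathOperator{\Tr}{Tr}

\title{On the number of words of a given weight\\ in a doubly transitive code}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a band around the middle weight, the weight distribution $(a_0,...,a_n)$ of a doubly transitive binary linear code $C$ of constant rate is known to exceed that of a random code by a factor of at most $2^{o(n)}$. We give an asymptotic formula for the individual numbers $a_w$. For every $0<R<1$ there are $\theta_0>0$ and a power of two $M$ such that, if $C$ has rate at least $R$ and $|1-2w/n|\le\theta_0$, then
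\[
a_w ~=~ \Big(M\cdot\Pr_{x\in C}\big\{|x|\equiv w \bmod M\big\}+o(1)\Big)\cdot\binom nw\frac{|C|}{2^n}.
\]
If $R\ge\frac12$, one can take $M=4$. For affine-invariant codes one can take $M=4$ for every $R$, together with any $\theta_0<2^R-1$, and the constant $2^R-1$ cannot be increased.

In particular, for extended primitive narrow-sense BCH codes of rate at least $R$, the factor in parentheses is $2+o(1)$ for all even $w$ in this band. The classical binomial approximations for these codes require the rate to tend to $1$.

These results come from a local limit theorem for all binary linear codes whose dual weight enumerator is $1+o(1)$ at some fixed positive point.
\end{abstract}

\section{Introduction}

Let $C\subseteq\{0,1\}^n$ be a linear code with weight distribution $(a_0,...,a_n)$, and let $b_w=\binom nw|C|/2^n$ be the expected number of words of weight $w$ in a random set of size $|C|$. Samorodnitsky and Sberlo \cite{SS}, building on \cite{KKMPSU}, proved that a doubly transitive code of rate $R$ has $a_w\le2^{o(n)}b_w$ in a band of weights around $\frac n2$. In \cite{S} the band was widened to
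\begin{equation}\label{eq:band}
\left|1-\frac{2w}{n}\right| ~\le~ 2^R-1.
\end{equation}

This leaves open what $a_w$ actually is, and even whether a given weight in the band occurs. Two-sided estimates of $a_w$ are classical for BCH codes \cite{Sid,KFL,KL1}. They rest on the Carlitz--Uchiyama bound, so they need designed distance $O(\sqrt n)$, which forces the rate to tend to $1$. Upper bounds for codes with large dual distance are given in \cite{KL2}. We are not aware of an earlier asymptotic formula for $a_w$ in this range of weights for BCH codes of constant rate, or for quadratic residue codes.

One cannot expect $a_w\sim b_w$ in general, since all the weights may be divisible by $2$ or by $4$. We show that, in a band of linear width, the distribution of the weights modulo a fixed power of two accounts for the whole discrepancy.

Throughout, a code is a member of a sequence of binary linear codes with $n\to\infty$, and $o(1)$ refers to this sequence. We identify binary vectors with their supports. We write $X\sim p$ if $X$ contains each coordinate independently with probability $p$. For a coset $A$ of $C$, let $a_w(A)$ be the number of vectors of weight $w$ in $A$. Put
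\[
B_C(z)=\sum_{y\in C^\perp}z^{|y|},\qquad\quad
\beta_s(C)=\Pr_{h_1,...,h_{s-1}\in C}\big\{h_1\cap\dots\cap h_{s-1}\in C^\perp\big\}\quad(s\ge2).
\]
We call $C$ {\it $\theta$-smooth} if $B_C(\theta)=1+o(1)$. Our first result assumes no algebraic structure beyond linearity.

\begin{theorem}\label{thm:llt}
For any $0<\theta_0<\theta<1$ there is a power of two $M$ such that the following holds for every $\theta$-smooth code $C$, uniformly over the cosets $A$ of $C$ and the weights $w$ with $|1-2w/n|\le\theta_0$.
\begin{itemize}
\item With $X\sim w/n$,
\[
a_w(A) ~=~ \Big(M\cdot\Pr\big\{|X|\equiv w\bmod M~\big|~X\in A\big\}+o(1)\Big)\cdot b_w.
\]
\item If $C$ is transitive, then
\begin{equation}\label{eq:main}
a_w ~=~ \Big(M\cdot\Pr_{x\in C}\big\{|x|\equiv w\bmod M\big\}+o(1)\Big)\cdot b_w.
\end{equation}
\item If $\beta_s(C)=o(1)$ for every fixed $s\ge3$, both claims hold with $M=4$. If also $\beta_2(C)=o(1)$, they hold with $M=2$.
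\end{itemize}
\end{theorem}

\begin{remark}
Smoothness says that noise of rate $\frac{1-\theta}2$ falls into all the cosets of $C$ with asymptotically equal probabilities (cf.\ \cite{PB}). It directly controls only averages of $a_w/b_w$ over windows of about $\sqrt n$ weights. The content of the theorem is the passage to a single weight.

Every code with dual distance at least $\delta n$ is $\theta$-smooth for $\theta<2^{-1/\delta}$, so the first claim applies to all such codes. The second claim does need some symmetry. If a free coordinate is appended to the even-weight code, then $a_w/b_w=2(1-w/n)$ for even $w$.
\end{remark}

Our second result verifies the assumptions for symmetric codes. A code of length $2^m$ is {\it affine-invariant} if its coordinates are indexed by $\F_{2^m}$ and it is preserved by the maps $x\mapsto ax+b$, $a\ne0$. Such codes are doubly transitive. They include the Reed-Muller codes, the extended primitive narrow-sense BCH codes, and the duals of the latter.

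\begin{proposition}\label{pro:smooth}
Let $0<R<1$, and let $C$ be a code of rate at least $R$.
\begin{itemize}
\item If $C$ is doubly transitive, it is $\theta$-smooth for some $\theta=\theta(R)>0$. If moreover $R\ge\frac12$, then $\beta_s(C)=o(1)$ for every fixed $s\ge3$.
\item If $C$ is affine-invariant, it is $\theta$-smooth for every $0<\theta<2^R-1$, and $\beta_s(C)=o(1)$ for every fixed $s\ge3$.
\end{itemize}
\end{proposition}

\begin{corollary}\label{cor:main}
Let $0<R<1$. The estimates below are uniform over $w$ with $|1-2w/n|\le\theta_0$.
\begin{itemize}
\item There are $\theta_0=\theta_0(R)>0$ and a power of two $M=M(R)$ such that (\ref{eq:main}) holds for all doubly transitive codes of rate at least $R$. If $R\ge\frac12$, one can take $M=4$.
\item For affine-invariant codes of rate at least $R$, (\ref{eq:main}) holds with $M=4$ and any $\theta_0<2^R-1$. This is false for every $\theta_0>2^R-1$.
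\item Let $C$ be an extended primitive narrow-sense BCH code of rate at least $R$, and let $\theta_0<2^R-1$. For every $v\in\{0,1\}^n$ and $w\equiv|v|\bmod2$, the number of codewords at distance $w$ from $v$ is $(2+o(1))b_w$.
\item Let $C$ be the extended quadratic residue code of length $q+1$, with $q$ prime, and let $\theta_0=\theta_0(\frac12)$. If $q\equiv1\bmod8$, then $a_w=(2+o(1))b_w$ for even $w$. If $q\equiv7\bmod8$, then $a_w=(4+o(1))b_w$ for $w$ divisible by $4$.
\end{itemize}
\end{corollary}

The factor in (\ref{eq:main}) is not determined by the greatest common divisor of the weights. Let $n=2^m$ with $m$ even, and adjoin to $\mathrm{RM}(\frac m2-1,m)$ the words $\Tr_{\F_4/\F_2}(cx^{(n-1)/3})$, $c\in\F_4$. This gives an affine-invariant code of rate $\frac12-o(1)$. The Reed-Muller code is doubly even. The three nonzero new words have degree $\frac m2$, so they are orthogonal to it, and their weight is $2(n-1)/3\equiv2\bmod4$. Hence, in the band, $a_w\sim b_w$ for $w\equiv0\bmod4$, while $a_w\sim3b_w$ for $w\equiv2\bmod4$.

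For general doubly transitive codes we do not reach the whole band (\ref{eq:band}), and at rates below $\frac12$ we do not show that $M=4$ suffices. The proof also gives no explicit rate of decay for the $o(1)$ terms.

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:llt}}

We recover $a_w(A)$ by Fourier inversion from a weighted average of $e^{\ii t|x|}$ over $A$. Weyl differencing along the code shows that this average is negligible unless $t$ is close to a multiple of $2\pi/M$. At these multiples $e^{\ii t|x|}$ is a polynomial phase, and we use higher order Fourier analysis.

Let $\theta_1=(\theta_0+\theta)/2$ and $\zeta=\theta-\theta_1$. Fix $k\ge2$ with $(1+\zeta)^{-k}\le\zeta/2$, and let $M=2^k$. Constants may depend on $\theta_0$ and $\theta$. We take $n$ large enough that $B_C(\theta)\le\frac32$. Note that smoothness forces the minimal distance of $C^\perp$ to tend to infinity.

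For a code $D$ and a set of coordinates $S$, let $r_D(S)$ be the dimension of the projection $D|_S$. The dual of $D|_S$ consists of the words of $D^\perp$ contained in $S$. For $0\le z\le1$ all the terms of the MacWilliams identity are nonnegative. Keeping only the zero term for $D|_S$, and applying the triangle inequality to the identity for a coset, we get respectively
\begin{equation}\label{eq:mw}
2^{-r_D(S)} ~\le~ B_D(z)(1+z)^{-|S|},\qquad\qquad\sum_{y\in u+D^\perp}z^{|y|} ~\le~ B_D(z).
\end{equation}

For $f:A\to\mathbb C$ let $\hat f(y)=\E_{x\in A}f(x)(-1)^{\langle x,y\rangle}$. For $T\subseteq[n]$ let
\[
L_{z,T}(f) ~=~ \E_{x\in A}f(x)\prod_{j\in T}\big(1+z(-1)^{x_j}\big) ~=~ \sum_{y\subseteq T}z^{|y|}\hat f(y),
\]
and write $L_z=L_{z,[n]}$. With $z=1-2p$ we have
\begin{equation}\label{eq:L}
L_z(f)=\frac{2^n}{|C|}\sum_{x\in A}f(x)\,p^{|x|}(1-p)^{n-|x|},\qquad\quad|L_z(1)-1|\le B_C(|z|)-1.
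\end{equation}

Let $A^U$ and $C^U$ be the sets of vectors in $A$ and in $C$ which vanish on $U$. Then $A^U$ is either empty or a coset of $C^U$. Let $N(U)=2^{|U|-r_C(U)}$ be the number of dual words contained in $U$. Since $1+z(-1)^{x_j}=(1-z)+2z\cdot1_{x_j=0}$, for $0\le z\le1$ we have
\begin{equation}\label{eq:short}
|L_{z,T}(f)| ~\le~ \E_U\Big[N(U)\cdot\Big|\E_{x\in A^U}f(x)\Big|\Big],\qquad\quad\E_UN(U)\le B_C(z).
\end{equation}
Here $U$ contains each element of $T$ independently with probability $z$, and an empty average is $0$.

Let $\Delta_hf(x)=f(x+h)\overline{f(x)}$. If $x$ is uniform in a coset of a code $D$, repeated use of the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:weyl}
\Big|\E_xf(x)\Big|^{2^s} ~\le~ \E_{h_1,...,h_s\in D}\,\E_x\,\Delta_{h_1}\cdots\Delta_{h_s}f(x).
\end{equation}
Let $f_t(x)=e^{\ii t|x|}$. Computing coordinate by coordinate, with $h_*=h_1\cap\dots\cap h_s$,
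\begin{equation}\label{eq:der}
\Delta_{h_1}\cdots\Delta_{h_s}f_t(x) ~=~ \prod_{j\in h_*}\exp\big\{\ii(-2)^{s-1}t\,(-1)^{x_j}\big\}.
\end{equation}

\begin{lemma}\label{lem:weyl}
There is $c>0$ with the following property. If $D$ is a code of length $\ell$ with $B_D(\zeta)\le e^{c\ell}$, and $x$ is uniform in a coset of $D$, then $|\E_xf_t(x)|\le3\exp\{-c\ell\sin^2(Mt/2)\}$ for all real $t$.
\end{lemma}

\begin{proof}
Let $\gamma=2^{-k-4}\zeta$ and $c=2^{-k-3}\gamma$. We use (\ref{eq:weyl}) and (\ref{eq:der}) with $s=k$. Call $j\in h_*$ {\it free} if it lies in no word of $D^\perp$ contained in $h_*$. The unit vector at a free coordinate belongs to $D|_{h_*}$. So the free coordinates of $x$ are uniform, independent of each other, and independent of the other coordinates of $x$ in $h_*$. The average of (\ref{eq:der}) over $x$ therefore has absolute value at most $|\cos(Mt/2)|^F$, where $F$ is the number of free coordinates.

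By (\ref{eq:mw}), $\dim D\ge\ell\log_2(1+\zeta)-c\ell/\ln2\ge\zeta\ell/2$. The coordinates of an information set of $D$ belong to $h_*$ independently, with probability $2^{-k}$ each. By the Chernoff bound, $|h_*|\ge4\gamma\ell$ except with probability $e^{-\gamma\ell}$.

If more than $2\gamma\ell$ coordinates of $h_*$ are not free, a random dual word contained in $h_*$ has expected weight above $\gamma\ell$. By (\ref{eq:mw}), a fixed $y$ is contained in $h_*$ with probability at most $2^{-kr_D(y)}\le B_D(\zeta)^k(\zeta/2)^{|y|}$. Summing over the dual words of weight above $\gamma\ell$, this event has probability at most $B_D(\zeta)^{k+1}2^{-\gamma\ell}\le e^{-\gamma\ell/2}$.

Outside the two events $F\ge2\gamma\ell$. Hence
\[
\Big|\E_xf_t(x)\Big|^{2^k} ~\le~ e^{-\gamma\ell\sin^2(Mt/2)}+2e^{-\gamma\ell/2} ~\le~ 3e^{-\frac12\gamma\ell\sin^2(Mt/2)},
\]
and we take $2^k$-th roots.
\end{proof}

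\begin{lemma}\label{lem:minor}
There is $c'>0$ such that $|L_z(f_t)|\le10\exp\{-c'n\sin^2(Mt/2)\}$ for all $0\le z\le\theta_1$ and all real $t$.
\end{lemma}

\begin{proof}
We use (\ref{eq:short}) with $U\sim z$, viewing $C^U$ as a code of length $n-|U|$. Its dual is the projection of $C^\perp$ to the complement of $U$, and this projection is $N(U)$-to-one. Hence
\[
\E_U\big[N(U)B_{C^U}(\zeta)\big] ~=~ \E_U\sum_{y\in C^\perp}\zeta^{|y\setminus U|} ~=~ B_C\big(z+(1-z)\zeta\big) ~\le~ B_C(\theta) ~\le~ 2.
\]
So the sets $U$ with $B_{C^U}(\zeta)>e^{c(1-\theta)n}$ contribute at most $2e^{-c(1-\theta)n}$ to (\ref{eq:short}).

By Pinsker's inequality, the probability of a set with $|U|>\theta n$ under $U\sim z$ is at most $e^{-2\zeta^2n}$ times its probability under $U\sim\theta$. Such sets therefore contribute at most $B_C(\theta)e^{-2\zeta^2n}$. Lemma~\ref{lem:weyl} applies to all the remaining sets, with $\ell\ge(1-\theta)n$. The claim follows with $c'=\min\{c(1-\theta),2\zeta^2\}$.
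\end{proof}

We turn to the multiples of $2\pi/M$. A function $f$ from $A$ to the unit circle is a {\it polynomial phase of degree at most $s$} if $\Delta_{h_1}\cdots\Delta_{h_{s+1}}f=1$ for all $h_1,...,h_{s+1}\in C$. For $s\ge1$ we then have $\Delta_{h_1}\cdots\Delta_{h_s}f=(-1)^{\Lambda_f(h_1,...,h_s)}$ for an $s$-linear form $\Lambda_f:C^s\to\F_2$.

For $s\ge2$, the {\it bias} of an $s$-linear form $\Lambda$ is $\E(-1)^\Lambda$, and its {\it analytic rank} is $\ar(\Lambda)=-\log_2\E(-1)^\Lambda$. If we single out one argument, the bias is the probability, over the other arguments, that the resulting linear form is zero. It follows that restricting one argument to a subspace of codimension $d$ lowers the analytic rank by an amount between $0$ and $d$. (For the first bound single out that argument, and for the second bound any other.) We quote two results.
\begin{itemize}
\item (Lovett \cite{Lov}.) Any two $s$-linear forms on $C^s$ satisfy $\ar(\Lambda+\Lambda')\le\ar(\Lambda)+\ar(\Lambda')$.
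\item (Tao and Ziegler \cite{TZ}, Theorem 1.20 and Lemma 1.7.) Let $f$ be a polynomial phase of degree at most $s$, where $s\ge2$, with $\ar(\Lambda_f)\le K$. Then $f$ is a function of $r$ polynomial phases of degree at most $s-1$, where $r$ depends only on $s$ and $K$. After multiplication by constants, these phases take values in the $2^{s-1}$-th roots of unity.
\end{itemize}

We also need a one-sided version of Marton's coupling argument \cite{Mar}. Its short proof is in the Appendix.

\begin{lemma}\label{lem:couple}
Let $U$ contain the coordinates independently, each with probability at most $z$, and let $\G$ be a family of sets with $\Pr\{U\in\G\}\ge\e>0$. If $\eta>0$ and $V\sim\lambda$ with $\lambda\ge z+\eta$, then
\[
\E_V\,\min_{G\in\G}|G\setminus V| ~\le~ \frac{\ln(1/\e)}{8\eta}.
\]
\end{lemma}

The next lemma rests on the fact that high rank survives a random shortening of a smooth code. For random coordinate restrictions of tensors, results of this kind are due to Bri\"et and Castro-Silva \cite{BC}.

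\begin{lemma}\label{lem:rank}
For every $s\ge2$ and $0<\e<1$ there is $K$ such that the following holds for all large $n$. If $f$ is a polynomial phase of degree at most $s$ with $\ar(\Lambda_f)>K$, then $|L_{z,T}(f)|\le\e$ for all $T$ and all $0\le z\le\theta_1$.
\end{lemma}

\begin{proof}
Let $\rho(U)$ be the analytic rank of $\Lambda_f$ with all its arguments restricted to $C^U$. For any sets $G$ and $V$,
\begin{equation}\label{eq:lip}
\rho(V) ~\le~ \rho(V\cup G)+s|G\setminus V| ~\le~ \rho(G)+s|G\setminus V|.
\end{equation}
Let $n$ be so large that $B_C(\theta)\le1+\e/2$, and suppose $|L_{z,T}(f)|>\e$. By (\ref{eq:short}) and (\ref{eq:weyl}), $\E_U2^{-\rho(U)/2^s}\ge\e/2$. So $\rho(U)\le2^s\log_2(4/\e)$ with probability at least $\e/4$. Lemma~\ref{lem:couple} and (\ref{eq:lip}) now give, for every $\lambda\ge\theta_1+\zeta/2$,
\begin{equation}\label{eq:K1}
\E_{V\sim\lambda}\rho(V) ~\le~ K_1 ~:=~ 2^s\log_2(4/\e)+\frac{s\ln(4/\e)}{4\zeta}.
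\end{equation}

Let $q=\lceil2s/\zeta\rceil$. Choose $V\sim\theta$ and split it into $V_1,...,V_q$ by colouring its elements uniformly and independently. With probability at least $2-B_C(\theta)\ge\frac12$ we have $N(V)=1$, that is, $C|_V=\{0,1\}^V$. In this case $C$ is the sum of the subcodes $C^{V\setminus V_a}$, so there are linear maps $\pi_a:C\to C^{V\setminus V_a}$ which add up to the identity. Then $\Lambda_f$ is the sum of the $q^s$ forms $\Lambda_f(\pi_{a_1}h_1,...,\pi_{a_s}h_s)$. By Lovett's inequality and monotonicity under restriction,
\[
\ar(\Lambda_f) ~\le~ \sum_{a_1,...,a_s}\rho\big(V\setminus(V_{a_1}\cup\dots\cup V_{a_s})\big).
\]
Each set on the right contains the coordinates independently, with probability at least $\theta(1-s/q)\ge\theta_1+\zeta/2$. Taking expectations and using (\ref{eq:K1}), we get $\ar(\Lambda_f)\le2q^sK_1$. We take this number as $K$.
\end{proof}

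We deduce that the average of a polynomial phase is sensitive to the bias of only boundedly many coordinates. (A related statement on the Fourier spectrum of polynomials on the full cube appears in \cite{LMS}.)

\begin{lemma}\label{lem:junta}
For every $s\ge1$ and $0<\e<1$ there is $J$ such that the following holds for all large $n$. For every polynomial phase $f$ of degree at most $s$ there is a set $T$ with $|T|\le J$, such that $|L_z(f)-L_{z,T'}(f)|\le\e$ for all $T'\supseteq T$ and all $0\le z\le\theta_1$.
\end{lemma}

\begin{proof}
We use induction on $s$. If $s=1$, then $f$ is a constant times a character, so $|\hat f|$ is the indicator function of a coset of $C^\perp$. Choose $J$ with $2(\theta_1/\theta)^J\le\e$. By (\ref{eq:mw}), the sum of $z^{|y|}$ over the vectors of weight above $J$ in this coset is at most $\e$. For large $n$ the coset has at most one vector of weight at most $J$. Let $T$ be its support, or the empty set if there is no such vector.

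Let $s\ge2$, and let $K$ be given by Lemma~\ref{lem:rank} for $\e/2$. If $\ar(\Lambda_f)>K$, take $T=\emptyset$. Otherwise, by the theorem of Tao and Ziegler, $f=\Gamma(g_1,...,g_r)$, where the $g_i$ are phases of degree at most $s-1$ with values in the $2^{s-1}$-th roots of unity, and $|\Gamma|\le1$. The Fourier expansion of $\Gamma$ writes $f$ as a combination of $2^{(s-1)r}$ products of powers of the $g_i$, with coefficients of absolute value at most $1$. Each product is a phase of degree at most $s-1$. Apply the induction hypothesis to each of them with $2^{-(s-1)r}\e$, and let $T$ be the union of the resulting sets.
\end{proof}

We now prove the three claims of the theorem. To obtain uniformity, it suffices to consider an arbitrary sequence of pairs $(A,w)$. Replacing $(A,w)$ by $(A+\mathbf1,n-w)$ if necessary, we may assume that $p=w/n\le\frac12$. Let $z=1-2p\in[0,\theta_0]$ and $\sigma=\sqrt{np(1-p)}$.

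Let $\alpha$ run over the $M$ multiples of $2\pi/M$ in $[0,2\pi)$. If $\alpha=2\pi a/2^s$ with $a$ odd, the right side of (\ref{eq:der}) at $t=\alpha$ is $(-1)^{|h_*|}$. So $f_\alpha$ is a polynomial phase of degree at most $s$, and its form is
\begin{equation}\label{eq:form}
\Lambda_s(h_1,...,h_s) ~=~ |h_1\cap\dots\cap h_s|\bmod2.
\end{equation}
For $s\ge2$ the bias of this form is $\beta_s(C)$.

Consider the entire functions $\Psi_\alpha(v)=L_z\big(f_\alpha\cdot e^{v(|x|-w)/\sigma}\big)$. By (\ref{eq:L}) and Stirling's formula,
\[
L_z\big(1_{|x|=w}\big) ~=~ \frac{a_w(A)}{b_w}\binom nwp^w(1-p)^{n-w} ~=~ \frac{a_w(A)}{b_w}\cdot\frac{1+o(1)}{\sqrt{2\pi}\,\sigma}.
\]
The left side also equals $\frac1{2\pi}\int_0^{2\pi}L_z(f_t)e^{-\ii tw}dt$. Splitting the circle into the arcs $t=\alpha+\tau/\sigma$, we get
\begin{equation}\label{eq:inv}
\frac{a_w(A)}{b_w} ~=~ (1+o(1))\sum_\alpha\frac{e^{-\ii\alpha w}}{\sqrt{2\pi}}\int_{|\tau|\le\pi\sigma/M}\Psi_\alpha(\ii\tau)\,d\tau.
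\end{equation}

For real $v$, the extra exponential factor in $\Psi_\alpha$ amounts to a change of $p$. Namely, $\Psi_\alpha(v)=g(v)L_{z_v}(f_\alpha)$, where
\[
g(v)=e^{-vw/\sigma}\big(1-p+pe^{v/\sigma}\big)^n,\qquad\quad z_v=\frac{1-p-pe^{v/\sigma}}{1-p+pe^{v/\sigma}}.
\]
Uniformly on bounded real intervals, $g(v)\to e^{v^2/2}$ and $z_v-z\to0$. For complex $v$ with real part $v'$ we have $|\Psi_\alpha(v)|\le g(v')L_{z_{v'}}(1)$. So, by (\ref{eq:L}), the functions $\Psi_\alpha$ are bounded on compact sets, uniformly in $n$.

Fix a real $v\le0$. For large $n$ both $z$ and $z_v$ lie in $[0,\theta_1]$. By Lemma~\ref{lem:junta}, on this interval the function $z\mapsto L_z(f_\alpha)$ is within $\e$ of the polynomial $L_{z,T}(f_\alpha)$, whose derivative is at most $J2^J$ in absolute value. Since $\e$ is arbitrary, $L_{z_v}(f_\alpha)-L_z(f_\alpha)\to0$. Therefore
\[
\Psi_\alpha(v)-e^{v^2/2}L_z(f_\alpha) ~\to~ 0
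\]
for all real $v\le0$. By Vitali's convergence theorem the same holds for all complex $v$, and in particular for $v=\ii\tau$.

Lemma~\ref{lem:minor} gives $|\Psi_\alpha(\ii\tau)|\le10e^{-c'\tau^2}$ for $|\tau|\le\pi\sigma/M$. By dominated convergence, (\ref{eq:inv}) becomes
\begin{equation}\label{eq:sum}
\frac{a_w(A)}{b_w} ~=~ \sum_\alpha e^{-\ii\alpha w}L_z(f_\alpha)+o(1) ~=~ M\cdot L_z\big(1_{|x|\equiv w\bmod M}\big)+o(1).
\end{equation}
As $L_z(1)=1+o(1)$, this is the first claim.

In the second claim, $A$ is $C$ or $C+\mathbf1$, so it is preserved by a transitive group, and $\hat f_\alpha$ is constant on the orbits of this group. If $0<|y|\le J$, the orbit of $y$ has at least $n/J$ members. For large $n$ they are distinct modulo $C^\perp$, so their characters are orthonormal on $A$. Bessel's inequality gives $|\hat f_\alpha(y)|^2\le J/n$. Thus $L_{z,T}(f_\alpha)=\hat f_\alpha(0)+o(1)$ whenever $|T|\le J$. By Lemma~\ref{lem:junta}, $L_z(f_\alpha)=\E_{x\in A}f_\alpha(x)+o(1)$, and we substitute this in (\ref{eq:sum}).

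For the third claim, let $s\ge2$ and suppose $\beta_s(C)=o(1)$. Then $\ar(\Lambda_s)\to\infty$. By Lemma~\ref{lem:rank}, the terms of (\ref{eq:sum}) in which $e^{\ii\alpha}$ has order $2^s$ are $o(1)$. Dropping these terms for all $s\ge3$, or for all $s\ge2$, leaves (\ref{eq:sum}) with $M=4$, or with $M=2$. \qed

\subsection{Proof of Proposition~\ref{pro:smooth}}

We recall some known facts. Let $\mu(\lambda)=\E_{S\sim\lambda}\big(|S|-r_C(S)\big)$. Let $u(\lambda)$ be the probability, for $S\sim\lambda$, that a given coordinate $j$ lies in a dual word contained in $S\cup\{j\}$. By transitivity this does not depend on $j$. The function $u$ is increasing, and $\mu'=nu$ by Lemma 2.1 of \cite{SS}. Proposition 1.3 of \cite{S} is the first inequality in
\begin{equation}\label{eq:sam}
\log_2B_C\big(2^\lambda-1\big) ~\le~ \mu(\lambda) ~\le~ n\,u(\lambda).
\end{equation}
Next, let $\phi(\lambda)$ be the probability that $S\sim\lambda$ belongs to an increasing family of subsets of an $N$-element set, and suppose the family is invariant under a transitive group. By \cite{FK}, $\phi'\ge c_0\ln N\cdot\phi(1-\phi)$ for an absolute constant $c_0>0$. Integrating,
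\begin{equation}\label{eq:fk}
\phi(\lambda)\big(1-\phi(\lambda')\big) ~\le~ N^{-c_0(\lambda'-\lambda)}\qquad\text{for }\lambda<\lambda'.
\end{equation}

Let $C$ be doubly transitive. Its smoothness follows from the argument of \cite{KKMPSU,SS}, which we repeat. We have $\int_0^1u=\mu(1)/n\le1-R$, so $u(\lambda')\le\frac{1-R}{1-\lambda'}<1$ for $\lambda'<R$. By (\ref{eq:fk}) with $N=n-1$, for each $\lambda<R$ there is $t=t(\lambda,R)>0$ such that $u(\lambda)\le n^{-t}$ for large $n$. Intersecting $b$ independent random sets shows that $u(\lambda^b)\le u(\lambda)^b$. With $\lambda=R/2$ and $b=\lceil2/t\rceil$ we get $u(\lambda^b)\le n^{-2}$. By (\ref{eq:sam}), $C$ is $\theta$-smooth for $\theta=2^{\lambda^b}-1$.

Now let $R\ge\frac12$ and $s\ge3$. Since $\log_21.4<\frac12$, the bound $u(\lambda)\le n^{-t}$ and (\ref{eq:sam}) give $B_C(0.4)\le2^{o(n)}$. Let $h_*$ be the intersection of $s-1$ random codewords, and let $q=2^{1-s}\le\frac14$. Fix an information set $S$ of $C$, so that $|S|\ge n/2$. For large $n$ the dual distance is at least $3$, so the coordinates of $h_*$ are pairwise independent. By Chebyshev's inequality, with probability $1-o(1)$ we have
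\[
\big||h_*|-qn\big|\le n^{2/3}\qquad\text{and}\qquad\big||h_*\cap S|-q|S|\big|\le n^{2/3}.
\]
At most $2.5^{qn+o(n)}$ dual words satisfy the first inequality. The coordinates of $h_*$ in $S$ are independent, so $h_*$ equals any given vector satisfying the second with probability at most $2^{-H(q)n/2+o(n)}$, where $H$ is the binary entropy. By concavity $H(q)/2\ge2H(\frac14)q>1.6q$, whereas $\log_22.5<1.4$. Hence $\beta_s(C)=o(1)$, which proves the first claim.

For the second claim, let $n=2^m$ and $\K=\F_{2^m}$. For $t\subseteq\Z_m$ write $x^t=\prod_{i\in t}x^{2^i}$. These monomials form a basis of the functions $\K\to\K$. By the theorem of Kasami, Lin and Peterson \cite{KLP}, the $\K$-span of an affine-invariant code has a basis $\{x^t:t\in\D\}$, where the family $\D$ is closed under taking subsets and under cyclic shifts. The code consists of the $\F_2$-valued functions in this span.

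Consider $\beta_s(C)$ first. The family $\D$ of $C$ has at least $R2^m$ members. Assign each element of $\Z_m$ to one of $s\ge3$ parts $t_1,...,t_s$, uniformly and independently. By (\ref{eq:fk}), applied to the sets outside $\D$ with $\lambda=\frac1s$ and $\lambda'=\frac12$, all the parts lie in $\D$ with probability $1-o(1)$. (This use of a sharp threshold follows \cite{EN}.) Moreover, for $a\ne b$ and $d\ne0$, the sets $t_a+d$ and $t_b$ are disjoint with probability at most $(1-s^{-2})^{m/3}$, because $\Z_m$ contains at least $m/3$ disjoint pairs $\{i,i+d\}$. So for large $m$ we can fix a partition with parts in $\D$, such that $t_1+d_1,...,t_s+d_s$ is a partition only if $d_1=\dots=d_s$.

Among the monomials $x^t$, only $x^{\Z_m}$ has a nonzero sum over $\K$, and this sum is $1$. Each reduction $x^{2^i}x^{2^i}=x^{2^{i+1}}$ lowers the number of factors. So a product of $m$ factors of the form $x^{2^i}$ has sum $1$ if the factors are distinct, and $0$ otherwise. Expanding the traces to $\F_2$, the form (\ref{eq:form}) satisfies
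\[
\Lambda_s\big(\Tr(c_1x^{t_1}),...,\Tr(c_sx^{t_s})\big) ~=~ \Tr(c_1\cdots c_s)\qquad\text{for all }c_1,...,c_s\in\K.
\]
The arguments on the left range over subcodes of $C$, and restriction does not decrease the bias. Therefore $\beta_s(C)\le\Pr\{c_2\cdots c_s=0\}\le s/n$.

It remains to prove smoothness for every $\theta<2^R-1$. For spaces of functions $W$ and $Q$, let $WQ$ be the span of the pointwise products. The next lemma is proved in the Appendix, using Petridis' approach to Pl\"unnecke's inequality \cite{Pet} (see \cite{Lec} for linear versions of that inequality).

\begin{lemma}\label{lem:product}
Let $\ell\ge1$, let $Y$ be a set with at most $2^\ell$ elements, and let $Q_1,...,Q_{6\ell^3}$ be subspaces of $\K^Y$. Suppose that each $Q_a$ contains the constants and that its $\ell$-th power is $\K^Y$. Then $Q_1Q_2\cdots Q_{6\ell^3}=\K^Y$.
\end{lemma}

Let $\ell=\lceil2\log_2m\rceil$. For $i\in\Z_m$, let $Q(i)$ be spanned by $1,x^{2^i},x^{2^{i+1}},...,x^{2^{i+\ell-1}}$. Its $\ell$-th power contains all the polynomials of degree below $2^\ell$ in $x^{2^i}$. So the restriction of $Q(i)$ to any set of at most $2^\ell$ points satisfies the assumptions of the lemma.

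Let $W$ be spanned by $\{x^t:t\in\D\}$, where $\D$ is now any family closed under taking subsets. We claim that for some $i$,
\begin{equation}\label{eq:cost}
\dim WQ(i) ~\le~ \dim W+\Big(\frac{\ell}{\sqrt m}+2^{-\ell}\Big)n.
\end{equation}
We may assume $\Z_m\notin\D$. Let $t\in\D$ and $i\le j<i+\ell$, and let $j'$ be the first of $j,j+1,...$ which is not in $t$. Then $x^tx^{2^j}=x^{t'}$, where $t'=(t\setminus[j,j'))\cup\{j'\}$. If $t'\notin\D$, then $t'\setminus\{j'\}$ and $t'$ form a boundary edge of $\D$ in direction $j'$. Either $j'<i+2\ell$, or $t'$ avoids the interval $[i+\ell,i+2\ell)$. The second case covers at most $2^{-\ell}n$ sets $t'$. A monotone family has at most $\sqrt m\cdot n/2$ boundary edges (see \cite{OD}). So for some $i$, at most $\ell n/\sqrt m$ of these edges have direction in $[i,i+2\ell)$. This proves (\ref{eq:cost}).

The space $WQ(i)$ is spanned by monomials and is invariant under $x\mapsto x+1$. Since $(x+1)^t=\sum_{t'\subseteq t}x^{t'}$, its family is again closed under taking subsets. We can therefore start with the $\K$-span $W$ of $C^\perp$ and apply (\ref{eq:cost}) $6\ell^3$ times. Let $P$ be the product of the spaces $Q(i)$ chosen along the way. Then
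\begin{equation}\label{eq:WP}
\dim WP ~\le~ (1-R+o(1))\,n,
\end{equation}
and by Lemma~\ref{lem:product}, $P$ restricts onto $\K^Y$ for every set $Y$ of at most $2^\ell$ points.

Fix $\lambda<R$ and let $\eta=(R-\lambda)/2$. Suppose that $u(\lambda)\ge n^{-2}$ for infinitely many codes in the sequence, and consider these codes. Let $V\sim\lambda+\eta$. For a coordinate $j$, apply Lemma~\ref{lem:couple} to the family of sets $G$ such that $G\cup\{j\}$ contains a dual word through $j$. The bound in the lemma is $O(m)$, while $2^\ell\ge m^2$. By Markov's inequality, with probability $1-o(1)$ there is a dual word $y$ through $j$ with $|y\setminus V|\le2^\ell$.

Hence we can fix $V$ so that at least $(1-\lambda-\eta-o(1))n$ coordinates $j\notin V$ have such a word. Multiply this word by a function in $P$ which is $1$ at $j$ and $0$ on the rest of $y\setminus V$. The result lies in $WP$, and outside $V$ it is the unit vector at $j$. So $\dim WP\ge(1-R+\eta-o(1))n$, contradicting (\ref{eq:WP}).

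Thus $u(\lambda)<n^{-2}$ for large $n$, and by (\ref{eq:sam}) the code is $(2^\lambda-1)$-smooth. \qed

\subsection{Proof of Corollary~\ref{cor:main}}

Theorem~\ref{thm:llt} and Proposition~\ref{pro:smooth} give the first claim and the positive part of the second.

To see that the band cannot be widened, let $C=\mathrm{RM}(r,m)$, with $r$ the least order for which the rate is at least $R$. The rate tends to $R$. Let $E(\omega)=H(\omega)-1+R$, so that $b_w=2^{E(w/n)n+o(n)}$. Let $\omega_*=1-2^{R-1}$, which is the relative weight at the lower end of (\ref{eq:band}). The derivative of $E(\omega)/\omega$ is $(\log_2(1-\omega)+1-R)/\omega^2$, which is positive for $\omega<\omega_*$. Fix $j\ge1$ and let $\gamma=1-2^{-j}$. Then $\gamma E(\omega)>E(\gamma\omega)$ for $\omega=\omega_*$, and hence also for some $\omega\in(\omega_*,\frac12)$.

The code $C$ contains the direct sum of $2^j$ copies of $\mathrm{RM}(r-j,m-j)$, whose rate also tends to $R$. By the positive part of the claim, each copy has $2^{E(\omega)n/2^j+o(n)}$ words of some single weight $(\omega+o(1))n/2^j$. Using all the copies but one, we find $w=(\gamma\omega+o(1))n$ with
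\[
a_w ~\ge~ 2^{\gamma E(\omega)n-o(n)} ~\ge~ 2^{\Omega(n)}b_w.
\]
Given $\theta_0>2^R-1$, this weight satisfies $|1-2w/n|\le\theta_0$ if $j$ is large enough.

For the third claim, the family $\D$ of the BCH code with designed distance $\delta$ consists of the sets all of whose cyclic shifts $t$ satisfy $\sum_{i\in t}2^i\le n-1-\delta$. If $\delta\ge n/8$, no member of $\D$ has three cyclically consecutive elements, and the rate is at most $(7/8)^{\lfloor m/3\rfloor}$. So $\delta<n/8$ for large $m$, and $\D$ contains every set without three cyclically consecutive elements. In particular, the number of sets which lie in $\D$ together with their complements tends to infinity.

For $t,t'\in\D$, the sum $\sum_xx^tx^{t'}$ is nonzero exactly when $t'$ is the complement of $t$. So this number is the rank of the inner product on $C$, and $\beta_2(C)=o(1)$. All the codewords have even weight, and the claim follows from Theorem~\ref{thm:llt} with $M=2$ and $A=C+v$.

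Finally, extended quadratic residue codes are doubly transitive and have rate $\frac12$. For $q\equiv7\bmod8$ they are doubly even. For $q\equiv1\bmod8$ they are even, and $C\cap C^\perp=\{\mathbf0,\mathbf1\}$, so that $\beta_2(C)=2/|C|$ (see \cite{MS}, Chapter 16). The fourth claim is (\ref{eq:main}), with $M=4$ in the first case and $M=2$ in the second. \qed

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:couple}}

Let $z_j=\Pr\{j\in U\}$, and let $G$ be distributed as $U$ conditioned on $\G$. Let $q_j$ be the probability that $j\in G$, given the earlier coordinates of $G$. Generate $G$ and $V$ from independent uniform variables $\xi_j\in[0,1]$, putting $j\in G$ if $\xi_j<q_j$, and $j\in V$ if $\xi_j<\lambda$. We use the inequality $(a-\eta)_+\le a^2/(4\eta)$, and then Pinsker's inequality:
\[
\E|G\setminus V| ~=~ \sum_j\E(q_j-\lambda)_+ ~\le~ \sum_j\E\frac{(q_j-z_j)^2}{4\eta} ~\le~ \frac1{8\eta}\sum_j\E D(q_j\,\|\,z_j).
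\]
Here $D$ is the Kullback--Leibler divergence in nats. By the chain rule, the last sum is the divergence of the law of $G$ from that of $U$. This equals $\ln(1/\Pr\{U\in\G\})\le\ln(1/\e)$. \qed

\subsection{Proof of Lemma~\ref{lem:product}}

Let $Q$ be one of the given spaces, and let $W\ne0$ be a subspace of $\K^Y$ with minimal distance $d(W)$. We first show that
\begin{equation}\label{eq:plun}
\dim WQ ~\ge~ \left(\frac{d(W)}{\dim W}\right)^{1/\ell}\dim W.
\end{equation}
Choose a nonzero subspace $X\subseteq W$ minimizing $\rho=\dim XQ/\dim X$. Let $Z$ be any subspace of $\K^Y$, with basis $c_1,c_2,...$. Let $Z_a$ be the span of $c_1,...,c_a$, and let $X_a=\{x\in X:c_ax\in XZ_{a-1}\}$. Then
\[
\dim XZ_a-\dim XZ_{a-1} ~=~ \dim X-\dim X_a.
\]
Multiplication by $c_a$ maps $XQ$ onto $XZ_aQ/XZ_{a-1}Q$, and its kernel contains $X_aQ$. By the choice of $X$,
\[
\dim XZ_aQ-\dim XZ_{a-1}Q ~\le~ \dim XQ-\dim X_aQ ~\le~ \rho\,(\dim X-\dim X_a).
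\]
Summing over $a$ gives $\dim XZQ\le\rho\dim XZ$. Taking for $Z$ the powers of $Q$, we get $\dim XQ^\ell\le\rho^\ell\dim X$. Since $Q^\ell=\K^Y$, the left side is the size of the support of $X$, which is at least $d(W)$. So $\rho^\ell\ge d(W)/\dim W$. As $\dim WQ\ge\rho\dim W$, this proves (\ref{eq:plun}).

Now let $g\in\K^Y$ have weight $w\ge2$, and multiply its span successively by any $2\ell^2$ of the spaces $Q_a$. This gives an increasing chain of spaces supported on the support of $g$. We claim that the last one has a nonzero vector of weight at most $3w/4$. If not, the Singleton bound shows that every space in the chain has dimension at most $\lceil w/4\rceil\le w/2$. By (\ref{eq:plun}), each step then multiplies the dimension by at least $(3/2)^{1/\ell}$. The final dimension is at least $(9/4)^\ell>|Y|$, which is impossible.

Start with any $g\ne0$ and repeat this argument with fresh spaces. Since $(3/4)^{3\ell}2^\ell<1$, we reach a vector of weight $1$ within $3\ell$ rounds. So $gv$ has weight $1$ for some $v\in Q_1\cdots Q_{6\ell^3}$, and in particular $\langle g,v\rangle\ne0$. No nonzero vector is orthogonal to the product, which is therefore $\K^Y$. \qed

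\end{document}
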